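# Convergence or Universality: the Threshold of the Periodic Forward-Backward Solver

Claude

*Autonomous unpublished manuscript*

The problem under study is regularized least squares,

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ f(x)+\tfrac12\|Hx-y\|^2, \tag{1.1}$$

with $f\in\Gamma_0(\mathbb R^p)$, that is, $f$ proper, lower semicontinuous and convex. Algorithm 1 uses positive steps $\gamma_1,\dots,\gamma_m$, extended by $\gamma_{k+m}=\gamma_k$. It is the unrelaxed case of the method of [PFBS], which gives sufficient conditions for convergence when the steps are equal or $m=2$. We look for an exact condition for every period, and for a description of what happens when it fails.

> **Algorithm 1:** $m$-periodic forward-backward algorithm
>
> Choose $x_0\in\mathbb R^p$.
> **for** $k=1,2,\dots$ **do**
> $\quad x_k=\operatorname{prox}_{\gamma_kf}\big(x_{k-1}-\gamma_kH^\top(Hx_{k-1}-y)\big)$
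> **end**

Fix bounds $0<\beta_-<\beta_+$ on the spectrum of $H^\top H$. We attach to the steps and these bounds a number $\Delta$, which equals $\beta_+-2/\gamma$ for a constant step $\gamma$, and prove the following.

- The algorithm converges linearly, uniformly over all problems within these bounds, if and only if $\Delta<0$.
- If $\Delta>0$ and the steps are not all equal, the algorithm is universal. Every Lipschitz self-map of a cube is reproduced exactly by its iterates on a suitable problem within the same bounds.
- If moreover the steps are rational, convergence from a given starting point is undecidable on one fixed strongly convex problem with polyhedral $f$. Here one eigenvalue of $H^\top H$ may lie below $\beta_-$.

The remaining case $\Delta=0$ is a null set of parameters. The variation of the steps is essential, since a constant step of any size only produces periodic orbits of period one or two.

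## § 1.1 General notation

Let $\mathcal C$ be the class of problems (1.1), in all dimensions, such that $A=H^\top H$ satisfies $\beta_-I\preceq A\preceq\beta_+I$. A symmetric matrix within these bounds is called *admissible*. We write $\mathcal T_k$ for the $k$-th step of Algorithm 1 and set

$$\mathcal T=\mathcal T_m\circ\dots\circ\mathcal T_1,\qquad W_k=I-\gamma_kA,\qquad M_k=W_k/\gamma_k,\qquad\overline\gamma=2/\beta_+.$$

The linear part of the data term can be absorbed in $f$, so we take $y=0$.

Given $A$, points $(x_k)$ and real *values* $(f_k)$, define the *slopes*, *tangents* and *gaps* by

$$s_k=M_kx_{k-1}-x_k/\gamma_k,\qquad \ell_k=f_k+\langle s_k,\cdot-x_k\rangle,\qquad\sigma_{kj}=f_j-\ell_k(x_j).$$

The points form a run of Algorithm 1 exactly when $s_k\in\partial f(x_k)$ for all $k$.

Replacing $f$ by $f(\cdot+\overline x)+\langle A\overline x,\cdot\rangle-f(\overline x)$ translates the runs by $-\overline x$ and preserves their gaps. When $\overline x$ is the solution to (1.1), the new problem is *centered*, meaning that $f\ge f(0)=0$.

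**Definition 1.1.1** Let $n$ be a period of $(\gamma_k)_{k\in\mathbb Z}$ and let $\delta\in\mathbb R$. A *$\delta$-cycle* of period $n$ consists of an admissible matrix and $n$-periodic points and values, the points not all equal, such that

$$(\forall j,k)\qquad\sigma_{kj}\ge\tfrac\delta2\|x_j-x_k\|^2. \tag{1.2}$$

The *threshold* $\Delta$ is the supremum of the numbers $\delta$ for which a $\delta$-cycle exists.

In particular, a nonconstant periodic run with a $\delta$-strongly convex $f$ is a $\delta$-cycle.

## § 1.2 Preliminary results

The first proposition adapts standard tools of performance estimation [Taylor et al., 2017].

**Proposition 1.2.1**

*(i) Suppose that finitely many points, slopes and values satisfy (1.2), and let $\varphi=\max_k(\ell_k+\frac\delta2\|\cdot-x_k\|^2)$. Then $\varphi(x_k)=f_k$, and $\varphi-\frac\delta2\|\cdot\|^2$ is convex with subgradient $s_k-\delta x_k$ at $x_k$.*

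*(ii) Let $\Pi_+=(A-\beta_-I)/(\beta_+-\beta_-)$ and $\Pi_-=I-\Pi_+$. The products $\langle x_k,x_j\rangle$ and $\langle s_k,x_j\rangle$ are linear functions of the positive semidefinite kernels $K^\pm_{kj}=\langle x_k,\Pi_\pm x_j\rangle$. Conversely, any two positive semidefinite kernels arise in this way in a Hilbert space, which is finite-dimensional for a finite index set.*

*Proof.* In (i), the $k$-th term attains the maximum at $x_k$. The first part of (ii) follows from $A=\beta_-\Pi_-+\beta_+\Pi_+$. For the converse, realize $K^\pm$ as the Gram kernels of vectors $x_k^\pm$, and take $x_k=(x_k^-,x_k^+)$ and $A=\beta_-I\oplus\beta_+I$. □

Hence, for given $n$ and $\delta$, the existence of a $\delta$-cycle is a semidefinite feasibility problem.

**Proposition 1.2.2**

*(i) We have $-\infty<\Delta\le\beta_+-2/\max_i\gamma_i$.*

*(ii) Subtracting $t$ from all of $1/\gamma_1,\dots,1/\gamma_m,\beta_-,\beta_+$, while keeping them positive, increases $\Delta$ by $t$.*

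*(iii) The set of parameters $(\gamma_1,\dots,\gamma_m,\beta_-,\beta_+)$ where $\Delta=0$ is Lebesgue null.*

*Proof.* Any periodic list of distinct points satisfies (1.2) for a sufficiently negative $\delta$. With $d_k=x_k-x_{k-1}$, summation over a period gives

$$\sum_k\sigma_{k,k-1}=\sum_k\Big(\tfrac12\langle Ad_k,d_k\rangle-\|d_k\|^2/\gamma_k\Big),$$

which proves (i).

For (ii), replace $A$ by $A-tI$ and $f_k$ by $f_k+\frac t2\|x_k\|^2$. Then $M_k$ is unchanged, $s_k$ increases by $tx_k$, and $\sigma_{kj}$ increases by $\frac t2\|x_j-x_k\|^2$.

Finally, keeping $\Pi_\pm$ fixed, a $\delta$-cycle remains a $(\delta-\varepsilon)$-cycle under small changes of the parameters. Thus $\Delta$ is lower semicontinuous, and (iii) follows from (ii) and Fubini's theorem. □

## § 1.3 Constant stepsize

The energy used below is the classical one for symmetric networks [Goles and Olivos, 1980; Marcus and Westervelt, 1989].

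**Proposition 1.3.1** *If all steps equal $\gamma>0$, then $\Delta=\beta_+-2/\gamma$, and every bounded run satisfies $x_{k+1}-x_{k-1}\to0$. In particular, every periodic run has period one or two.*

*Proof.* The cycle $A=\beta_+$, $x_k=(-1)^k$, $f_k=0$ attains the bound of Proposition 1.2.2 (i).

Let $\phi=f+\|\cdot\|^2/(2\gamma)$ and $V_k=\phi(x_k)+\phi(x_{k-1})-\langle M_1x_k,x_{k-1}\rangle$. Since $x_{k+1}$ minimizes $\phi-\langle M_1x_k,\cdot\rangle$ and $M_1$ is symmetric,

$$(\forall k\ge2)\qquad V_{k+1}\le V_k-\|x_{k+1}-x_{k-1}\|^2/(2\gamma).$$

Along a bounded run, $(V_k)$ is bounded below, which gives the claim. □

## § 1.4 $m$-periodic forward-backward with varying stepsize

### 1.4.1 Notation

A cycle of period $n$ is *strict* if $\sigma_{kj}>0$ whenever $j\not\equiv k\pmod n$. Its $n$ points are then distinct. It is *centered* if $0<f_k<\langle s_k,x_k\rangle$ for all $k$. The *gains* of a centered cycle are

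$$c_k=\frac{\langle W_kx_{k-1},x_k\rangle}{\|x_k\|^2}=1+\gamma_k\frac{\langle s_k,x_k\rangle}{\|x_k\|^2}>1,\qquad\Theta=c_1\cdots c_n.$$

A *clock* is a strict centered cycle whose period is a multiple of $m$, whose points and values are rational, and whose matrix is the square of a rational diagonal matrix. To *dilate* a clock is to multiply its points by a positive integer $r$ and its values by $r^2$. This multiplies its gaps by $r^2$.

### 1.4.2 Main results

We begin with the convergence criterion.

**Theorem 1.4.1** *For any period and any positive steps, the following are equivalent.*

*(i) $\Delta<0$.*

*(ii) There exist $C>0$ and $\rho<1$ such that $\|x_k-\overline x\|\le C\rho^k\|x_0-\overline x\|$ for every run on every problem in $\mathcal C$, where $\overline x$ is the solution.*

Next, we describe the other side of the threshold.

**Theorem 1.4.2** *Assume that $\Delta>0$ and that the steps are not all equal. Let $Q=[0,1]^d$ and let $G:Q\to Q$ be Lipschitz. There exist a problem in $\mathcal C$, an integer $N\ge1$ and an injective affine map $E$ such that*

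$$\mathcal T^N\circ E=E\circ G\quad\text{on }Q.$$

*Moreover, $\mathcal T^N$ maps an open neighborhood of $E(Q)$ into $E(Q)$.*

**Theorem 1.4.3** *Assume that $\Delta>0$ and that the steps are rational and not all equal. There exist a rational diagonal matrix $H$ and a maximum $f$ of finitely many rational affine functions with the following properties.*

*(i) $0\prec H^\top H\preceq\beta_+I$, and at most one eigenvalue of $H^\top H$ is below $\beta_-$.*

*(ii) No algorithm decides, given a rational $x_0$, whether Algorithm 1 converges on the problem $(f,H,0)$. This remains true under the promise that the run either reaches the solution in finitely many steps or is bounded with $(x_{lm})_{l\in\mathbb N}$ not convergent.*

The behavior on the whole class is therefore easier to decide than that of one run, and one failure brings the steps to the edge of universality.

**Corollary 1.4.4**

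*(i) There is an algorithm which, given rational steps and bounds with $\Delta\ne0$, finds the sign of $\Delta$.*

*(ii) Suppose that the steps are not all equal and that one run on one problem in $\mathcal C$ fails to converge to the solution. For every sufficiently small $t>0$, Theorem 1.4.2 applies to the steps $\gamma_i/(1-t\gamma_i)$ and the bounds $\beta_\pm-t$.*

*Proof.* By Theorem 1.4.1, $\Delta<0$ if and only if, for some multiple $N$ of $m$, all runs on centered problems satisfy $\|x_N\|\le\|x_0\|/2$. By Proposition 1.2.1, such runs are described by two positive semidefinite matrices and the inequalities $\sigma_{kj}\ge0$ and $0\le f_k\le\langle s_k,x_k\rangle$ for $1\le j,k\le N$. For each $N$ this is a first-order statement over the reals, hence decidable [Tarski, 1951]. So is the existence of a $\delta$-cycle of period $N$ with $\delta>0$. Testing both for $N=m,2m,\dots$ proves (i).

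In (ii), Theorem 1.4.1 gives $\Delta\ge0$, and we apply Proposition 1.2.2 (ii). □

**Remark 1.4.5** Here are two families of steps with $\Delta>0$.

(a) Suppose that $\prod_i|1-\gamma_i\beta|>1$ for some $\beta\in[\beta_-,\beta_+]$. Choose $\delta>0$ so that this product equals $\prod_i(1+\gamma_i\delta)$. The scalar problem $A=\beta$, $f=\frac\delta2|\cdot|^2$ then has a $\delta$-cycle. For $\gamma_1=\gamma_2=\overline\gamma$, the even iterates always converge [PFBS, Theorem 1.3.6]. Thus any increase of one of these two steps makes the algorithm universal.

(b) Instability at $f=0$ is not needed. Let $\beta_+=4\beta_-$, and take $r$ steps $1/\beta_+$ followed by $r$ steps $1/\beta_-$. Then $\|W_m\cdots W_1\|\le(9/16)^r$ throughout $\mathcal C$. Let $A=\operatorname{diag}(\beta_-,\beta_+)$ and $f=\frac12\langle\cdot,S\cdot\rangle$, with $S\succ0$ small and not diagonal. Writing $D^\pm=(I+S/\beta_\pm)^{-1}$, the linear map $\mathcal T$ has rank one and trace

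$$(-9/4)^r\,(D^+_{11}D^-_{22})^{r-1}D^+_{21}D^-_{12}.$$

Its modulus exceeds one for large $r$. Replacing $S$ by $S+tI$ for a suitable $t>0$ makes the trace $\pm1$, so $\Delta>0$.

**Remark 1.4.6** Guarantees for particular long-step schedules are proved in [Grimmer, 2024] and [Bok and Altschuler, 2024]. The semidefinite search for cycles is due to [Goujaud et al., 2023], who note that an absence of cycles does not by itself give convergence. Theorem 1.4.1 supplies this implication for Algorithm 1 away from $\Delta=0$. The closest result of this kind that we know is the exactness of the Zames-Falb test for time-invariant systems in unrestricted dimension [Kharitenko and Scherer, 2022].

**Remark 1.4.7** The analysis of [PFBS] views Algorithm 1 as a network in the sense of [Combettes and Pesquet, 2018]. Theorem 1.4.2 gives a converse: any Lipschitz recurrent network on a cube occurs within the solver. Piecewise affine maps and networks with free weights are known to simulate machines [Koiran et al., 1994; Siegelmann and Sontag, 1995], and we use their kind of encoding. Polynomial-space computations can be encoded in gradient descent with changing losses [Chatziafratis et al., 2019] and in symmetric threshold networks with block-sequential updates [Goles et al., 2016]. In our results the objective is fixed and strongly convex, and only a prescribed scalar varies.

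**Remark 1.4.8** We do not classify the dynamics at $\Delta=0$ and do not treat relaxation. The functions $f$ are built for the purpose, so nothing is claimed for a prescribed penalty such as the $\ell_1$ norm.

### 1.4.3 Proofs

#### Preliminary results

A *perturbed run* is a pair $(x_k,e_k)_{k\in\mathbb Z}$ with $s_k+e_k\in\partial f(x_k)$, that is, $x_k=\operatorname{prox}_{\gamma_kf}(W_kx_{k-1}+\gamma_ke_k)$.

**Condition 1.4.9** There exists $c>0$ such that $\|x\|_{\ell_2}\le c\|e\|_{\ell_2}$ for every perturbed run with $x,e\in\ell_2$ on every centered problem in $\mathcal C$.

First, we apply the homotopy argument of [Megretski and Rantzer, 1997].

**Proposition 1.4.10** *Condition 1.4.9 implies statement (ii) of Theorem 1.4.1.*

*Proof.* Fix a centered problem and let $f^t=f+\frac t2\|\cdot\|^2$ for $t\ge0$. Consider perturbed runs that vanish for all sufficiently negative $k$. Call $t$ good if, for these runs on $f^t$, $e\in\ell_2$ implies $x\in\ell_2$. Large values of $t$ are good, because every step is then a contraction.

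Let $t$ be good. Truncating $e$ after time $J$ does not alter $x$ up to that time. Condition 1.4.9 therefore gives $\|x\|_J\le c\|e\|_J$ for any $e$, where $\|\cdot\|_J$ is the $\ell_2$ norm over $k\le J$. A run on $f^{t'}$ with perturbation $e$ is a run on $f^t$ with perturbation $e+(t-t')x$. If $|t-t'|\le1/(2c)$, we obtain $\|x\|_J\le2c\|e\|_J$ for all $J$, so $t'$ is good. Hence $0$ is good.

Now take an unperturbed run and replace its points up to time $k$ by zero. The result is a perturbed run whose only perturbation is $e_{k+1}=M_{k+1}x_k$. Thus $\sum_{j>k}\|x_j\|^2\le c'\|x_k\|^2$, with $c'$ independent of the problem and of $k$. The sums $\sum_{j\ge k}\|x_j\|^2$ consequently decay by the factor $c'/(1+c')$ at each step, and the first is at most $(1+c')\|x_0\|^2$. □

Second, we close approximate runs into cycles, at the cost of additional dimensions.

**Proposition 1.4.11** *If Condition 1.4.9 fails, then $\Delta\ge0$.*

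*Proof.* After rescaling, there is a sequence of perturbed runs on centered problems with $\|x\|_{\ell_2}=1$ and $\|e\|_{\ell_2}\to0$. For each of them, form

$$K^\pm_{kj}=\sum_{l\in\mathbb Z}\langle x_{k+lm},\Pi_\pm x_{j+lm}\rangle,\qquad f_k=\sum_{l\in\mathbb Z}f(x_{k+lm}).$$

These numbers are uniformly bounded, since $0\le f(x_k)\le\langle s_k+e_k,x_k\rangle$. Pass to an entrywise limit and realize it by Proposition 1.2.1 (ii). We obtain points, still denoted by $x_k$, whose kernels and values are invariant under a shift by $m$. Summing the subgradient inequalities over $l$ and taking the limit gives

$$\sigma_{kj}\ge0,\qquad0\le f_k\le\langle s_k,x_k\rangle,\qquad\sum_{k=1}^m\|x_k\|^2=1. \tag{1.3}$$

If $x_{k-1}=0$, then $\langle s_k,x_k\rangle=-\|x_k\|^2/\gamma_k$ forces $x_k=0$. Hence no point vanishes. The sequence is not constant, since that would give $\langle s_k,x_k\rangle=-\langle Ax_k,x_k\rangle<0$.

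Suppose first that $x_j=x_k$ for two distinct indices congruent modulo $m$. Then

$$0\le\sigma_{j+1,k+1}+\sigma_{k+1,j+1}=-\|x_{j+1}-x_{k+1}\|^2/\gamma_{k+1}.$$

By induction and shift invariance the sequence is periodic, and it yields a $0$-cycle.

Otherwise each set $\{j:x_j=x_k\}$ has at most $m$ elements. Let $\tau_k$ be its smallest one. Since $\tau_{k+m}=\tau_k+m$, the differences $\tau_k-k$ are bounded. For a large multiple $n$ of $m$, set

$$w_{kj}=\Big(1-\frac{|\tau_k-\tau_j|}n\Big)_+,\qquad\widetilde K^\pm_{kj}=\sum_{l\in\mathbb Z}(wK^\pm)_{k,\,j+4nl},$$

where $wK^\pm$ is the entrywise product. The triangular kernel $w$ is positive semidefinite, hence so is $wK^\pm$. The same holds for $\widetilde K^\pm$, which is the limit of $L^{-1}\sum_{l,l'=1}^L(wK^\pm)_{k+4nl,\,j+4nl'}$. These kernels define $4n$-periodic points $\widetilde x_k$, to which we give the values $f_k$.

It suffices to examine pairs with $|j-k|\le2n$. Only the term $l=0$ then contributes to the entries $(k,j)$ and $(k-1,j)$. As $w_{k-1,j}-w_{kj}=O(1/n)$, we have, uniformly in $j$ and $k$,

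$$\widetilde\sigma_{kj}=w_{kj}\sigma_{kj}+(1-w_{kj})\big(f_j-f_k+\langle s_k,x_k\rangle\big)+O(1/n),$$

$$\|\widetilde x_j-\widetilde x_k\|^2=w_{kj}\|x_j-x_k\|^2+(1-w_{kj})\big(\|x_j\|^2+\|x_k\|^2\big). \tag{1.4}$$

By (1.3), $\widetilde\sigma_{kj}\ge-O(1/n)$. If $x_j=x_k$, then $f_j=f_k$ and $\widetilde x_j=\widetilde x_k$, so $\widetilde\sigma_{kj}=0$.

Over the other pairs, $n\|\widetilde x_j-\widetilde x_k\|^2\to\infty$ uniformly. Indeed, fix $J$ and let $n\ge J$. If $|\tau_j-\tau_k|\ge J$, the last term of (1.4) is at least $2J\min_i\|x_i\|^2/n$. The remaining pairs are finite in number up to shifts, and for each of them the first term has a positive limit.

For every $\varepsilon>0$, we thus obtain a $(-\varepsilon)$-cycle when $n$ is large. □

Third, we turn cycles into clocks.

**Proposition 1.4.12** *If $\Delta>0$, there exists a strict centered cycle.*

*Proof.* Among the $\delta$-cycles with $\delta>0$ and a given period $n$, take one with the largest number of distinct points. Write $j\sim k$ if $x_j=x_k$. Choose $\beta\in[\beta_-,\beta_+]$ different from every $1/\gamma_k$, and orthonormal vectors $b_{[k]}$ indexed by the classes. Append to $x_k$ the coordinates $\varepsilon b_{[k]}$, on which the matrix is $\beta I$. For small $\varepsilon$, the gaps between different classes remain positive.

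Next, replace $x_k$ by $x_k+\eta s_k$ and $f_k$ by $f_k+\frac\eta2\|s_k\|^2$. The slopes change by $O(\eta)$. For $j\sim k$, the new gap is

$$\tfrac\eta2\|s_j-s_k\|^2+O(\eta^2)\|s_j-s_k\|.$$

For small $\eta>0$ this is again a $\delta$-cycle for some $\delta>0$. By maximality, $j\sim k$ implies $s_j=s_k$. In the appended coordinates, this equality reads

$$(\gamma_k^{-1}-\beta)(b_{[k-1]}-b_{[k]})=(\gamma_j^{-1}-\beta)(b_{[j-1]}-b_{[k]}).$$

Therefore $j-1\sim k-1$, and $\gamma_j=\gamma_k$ unless $k-1\sim k$. The classes are thus the residue classes modulo some $r$, and $r\ge2$ because the cycle is not constant. It follows that $r$ is a period of the steps and that the cycle is strict with period $r$.

By Proposition 1.2.1 (i), this cycle is a run for a strongly convex $f$. Center the problem. No point of the cycle is the fixed point $0$, so strong convexity gives $0<f_k<\langle s_k,x_k\rangle$. □

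The next proof is the only one that uses the variation of the steps. It relies on a geometric phase of the type introduced in [Bargmann, 1964].

**Proposition 1.4.13** *Assume that $\Delta>0$ and that the steps are not all equal. There exist $c>1$, $B>0$ and clocks of arbitrarily large period such that*

$$(\forall j,k)\qquad c_k>c,\qquad|\langle M_kx_{k-1},x_j\rangle|<Bf_j. \tag{1.5}$$

*Proof.* Take a strict centered cycle $x$ of period $r\ge2$, and constants for which it satisfies (1.5). Add two zero coordinates, on which $A$ has distinct eigenvalues $\beta,\beta'\in[\beta_-,\beta_+]$ different from every $1/\gamma_k$. On these coordinates $M_k=\operatorname{diag}(\mu_k,\mu_k')$, with nonzero entries. For $r$-periodic complex vectors $z_k$, set

$$\pi_k(z)=z_k^*M_kz_{k-1},\qquad\Psi(z)=\pi_1(z)\cdots\pi_r(z).$$

The real polynomial $\operatorname{Im}\Psi$ is not zero. To see this, work in the two new coordinates with $z_1=(1,1)$, $z_2=(1,\mathrm i)$ and $z_k=(1,0)$ for $3\le k\le r$. If $r\ge3$, then $\pi_2=\mu_2-\mathrm i\mu_2'$ and the other factors are $\mu_k$. If $r=2$, then

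$$\operatorname{Im}\Psi=\mu_1'\mu_2-\mu_1\mu_2'=(\beta'-\beta)(\gamma_1^{-1}-\gamma_2^{-1})\ne0.$$

At $z=x$ we have $\pi_k>\|z_k\|^2/\gamma_k$. Take a small ball around $x$ on which $|\pi_k|>\|z_k\|^2/\gamma_k$. On this ball, $\arg\Psi$ is continuous, is not identically zero, and changes sign under conjugation. For every large integer $L$, it therefore equals $2\pi/L$ at some $z$.

Set $\zeta_k=\exp(\mathrm i\theta_k)z_k$, where $\theta_k-\theta_{k-1}=\arg\pi_k$. Then

$$\zeta_k^*M_k\zeta_{k-1}=|\pi_k|,\qquad\zeta_{k+r}=\exp(2\pi\mathrm i/L)\,\zeta_k.$$

Regard the $\zeta_k$ as real vectors, with matrix $A\oplus A$ and zero values. Their gap from $k$ to $k+lr$ is

$$\big(|\pi_k|-\|z_k\|^2/\gamma_k\big)\big(1-\cos(2\pi l/L)\big),$$

which is positive unless $L$ divides $l$.

Gaps add under direct sums. For small $\varepsilon$, the points $(x_k,\varepsilon\zeta_k)$ with values $f_k$ thus form a strict centered cycle of period $Lr$ satisfying (1.5). Take $L$ divisible by $m$ and diagonalize the matrix. All required inequalities on the cycle are strict, so rational approximation with an admissible matrix gives a clock. □

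Fourth, a clock lets one convex function apply a different proximity operator at each step.

**Proposition 1.4.14** *Take a clock of period $n$, and let $\xi_k=c_1\cdots c_kx_k$ for $0\le k\le n$. Let $U\subset\mathbb R^D$ be nonempty and bounded, and let $P_k=\operatorname{prox}_{h_k}$ with $h_k\in\Gamma_0(\mathbb R^D)$. After a dilation of the clock, the $\xi_k$ being kept, there are finite convex functions $g_k$ with the following property. For the matrix $A\oplus(A\otimes I)$ and the function*

$$F_0(x,v)=\max_{1\le k\le n}\big(\ell_k(x)+g_k(v)\big), \tag{1.6}$$

*the run started at $E(u)=(x_0,\xi_0\otimes u)$, with $u\in U$, visits*

$$(x_k,\ \xi_k\otimes P_k\cdots P_1u),\qquad1\le k\le n. \tag{1.7}$$

*At this point the $k$-th term of (1.6) exceeds the others by at least $2$. The $n$-th iterate is $E(\Theta P_n\cdots P_1u)$.*

*Proof.* Define $g_k(\xi_k\otimes u)=\|\xi_k\|^2h_k(u)/\gamma_k$, with value $+\infty$ outside $\xi_k\otimes\mathbb R^D$. The projection of $W_k\xi_{k-1}$ on $\mathbb R\xi_k$ is $\xi_k$. Hence

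$$\operatorname{prox}_{\gamma_kg_k}(W_k\xi_{k-1}\otimes u)=\xi_k\otimes P_ku.$$

The second components in (1.7) and their slopes are bounded. Replace $g_k$ by its infimal convolution with $R\|\cdot\|_1$, where the integer $R$ bounds these slopes. The new function is finite, and it keeps the values and these subgradients at the points concerned.

All the $g_j$ are now bounded on the second components in (1.7), so a large dilation gives the stated margin. The slope of (1.7) is then a subgradient of the active term, hence of $F_0$. Finally, $\xi_n=\Theta\xi_0$. □

Finally, we build a path from the vicinity of a clock to the origin.

**Proposition 1.4.15** *Take a clock satisfying (1.5), with period $n>B$. For each large integer $\nu$, put $T=2\nu+1$. After padding the clock with zero coordinates, there exist rational points $x'_0,\dots,x'_{T+1}$ and values $f'_1,\dots,f'_{T+1}$ such that the following hold.*

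*(i) $x'_T=x'_{T+1}=0$ and $f'_T=f'_{T+1}=0$.*

*(ii) All gaps within the union of the clock and the path $(x'_k)_{1\le k\le T+1}$ are nonnegative.*

*(iii) The points and slopes are bounded independently of $\nu$. As $\nu\to\infty$, the quantities $\|x'_0-x_0\|$, $\|x'_1-x_1\|$ and $|f'_1-f_1|$ tend to zero.*

*(iv) The enlarged matrix is the square of a rational diagonal matrix. Its entries lie in $]0,\beta_+]$, and at most one is below $\beta_-$.*

*Proof.* Set $a_k=1/(1+\exp(\alpha(k-\nu)))$ and $d_k=a_{k-1}-a_k$ for $k\in\mathbb Z$. The underlying logistic function satisfies $|a'|\le\alpha a$ and $|a''|\le\alpha|a'|$. Hence

$$d_k\le(\exp\alpha-1)a_k,\qquad a_{k-n}-a_k\ge n\exp(-\alpha n)d_k.$$

We can therefore fix $\alpha>0$, independently of $\nu$, so that

$$a_{k-n}-a_k>Bd_k,\qquad a_k\sigma_{kj}>Bd_kf_j\quad\text{for }j\not\equiv k\pmod n. \tag{1.8}$$

Let $u_k\in L^2([0,1])$ be the characteristic function of $[0,a_k]$. Identify the clock points with $x_k\otimes\mathbf 1$ and give them weight $1$. For $0\le k<T$, take the path point $x_k\otimes u_k$, with value $a_kf_k$ and weight $a_k$. The last two points are zero and have weight $0$. For the matrix $A\otimes I$, the slope at time $1\le k<T$ is

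$$s_k\otimes u_k+M_kx_{k-1}\otimes(u_{k-1}-u_k).$$

The gap from this point to a point of index $j$ and weight $a$ is

$$\begin{cases}a\sigma_{kj}+(a_k-a)\big(\langle s_k,x_k\rangle-f_k\big)&\text{if }a<a_k,\\[2pt] a_k\sigma_{kj}+(a-a_k)f_j-d_k\langle M_kx_{k-1},x_j\rangle&\text{if }a>a_k.\end{cases}$$

The first expression is positive. With $a_k$ replaced by $1$, it also gives the gaps from the clock to the path. The second is positive by (1.5) and (1.8), since $j\equiv k$ implies $a\ge a_{k-n}$.

The gap from the point of index $T+1$ to a nonzero point is $af_j>0$. From the point of index $T$ it is $af_j+O(\exp(-\alpha\nu))$. This is positive for clock points, but may be slightly negative for path points.

To repair it, append one coordinate with eigenvalue zero. Let $\mu=\nu^{-2}$, $t_{T-1}=\gamma_T\mu/2$, and $t_{k-1}=t_k+\gamma_k\mu$ for $k<T$. The new coordinate is $t_k$ on the path for $k<T$, and zero at all other points. Add $\mu t_k$ to the values. The new slopes are $\mu$ before time $T$, $\mu/2$ at time $T$, and zero elsewhere. They are subgradients of $\mu|\cdot|$, so no gap decreases. Each gap from $T$ to an earlier path point gains at least $\gamma_T\nu^{-4}/4$.

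For large $\nu$, all gaps between distinct points are now positive. Property (iii) holds because $a_0,a_1\to1$ and $t_0=O(1/\nu)$. Use an orthonormal basis of $\operatorname{span}(\mathbf 1,u_0,\dots,u_{T-1})$ that starts with $\mathbf 1$. By strictness, we may perturb the nonzero path points and their values to rationals, and replace the zero eigenvalue by a small positive rational square. The clock is unaffected. □

#### Proof of Theorem 1.4.1

*Proof.* Propositions 1.4.11 and 1.4.10 show that (i) implies (ii).

Assume (ii), and choose a multiple $N$ of $m$ with $C\rho^N\le1/4$. Consider a $(-t)$-cycle with $0<t<\beta_-$ and $t\max_i\gamma_i\le1/2$. By Proposition 1.2.1 (i), $s_k+tx_k\in\partial f(x_k)$ for a convex $f$. Translate the minimizer of $f+\frac12\langle\cdot,(A-tI)\cdot\rangle$ to the origin, and adjust $f$ by an affine function. The cycle becomes a perturbed run on a centered problem, with $e_k=tx_k$.

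Nonexpansiveness of the proximity operator gives $\|x_k\|\le2\|W_k\|\|x_{k-1}\|$. Comparison with the unperturbed run from $x_0$ then gives

$$\|x_N\|\le(1/4+C't)\|x_0\|,$$

where $C'$ depends only on $N$, the steps and the bounds. If $C't\le1/4$, iteration and periodicity force all points to vanish, which is a contradiction. So there is no $(-t)$-cycle for some $t>0$, and $\Delta\le-t$. □

#### Proof of Theorem 1.4.2

*Proof.* We work in $\mathbb R^d\times\mathbb R^d$, with $U=Q\times\{0\}$. Let $P_1$ be the projection onto $U$.

Choose $\theta>0$ with $2\theta\operatorname{Lip}(G)\le1$. Let $q(a,w)=\frac12\|a\|^2-\frac12\|w\|^2$ and $\Sigma=\{(u/2,\theta G(u)):u\in Q\}$. For two points $(a,w)$ and $(a',w')$ of $\Sigma$, the value of $q$ at one exceeds the tangent of $q$ at the other by

$$\tfrac12\|a-a'\|^2-\tfrac12\|w-w'\|^2\ge0.$$

The supremum $h_2$ of these tangents is thus a convex function with subgradient $(a,-w)$ at each $(a,w)\in\Sigma$. Consequently $P_2(u,0)=(u/2,\theta G(u))$ for $u\in Q$.

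Let $P_3,P_4,P_5$ be the projections onto $\{0\}\times\mathbb R^d$, the diagonal, and $\mathbb R^d\times\{0\}$. They send this point to $(\theta G(u)/4,0)$. Since $\Theta>c^n$, Proposition 1.4.13 provides a clock with $n\ge6$ and $\Theta\ge4/\theta$. Let $P_6=4(\theta\Theta)^{-1}I$, which is a proximity operator, and let $P_k=I$ for $k>6$. Proposition 1.4.14 gives the required identity, with $N=n/m$ and the embedding $u\mapsto E(u,0)$.

For the last assertion, add $\|x-x_1\|_1$ to the first term of (1.6). Under dilation this addition grows linearly and the gaps grow quadratically, so the construction remains valid. For $v$ in a bounded neighborhood of $\xi_0\otimes U$, the first step for the original $g_1$ lands in $\xi_1\otimes U$ with a bounded slope. Choose $R$ to bound these slopes too. For $x$ close to $x_0$, we have $M_1(x-x_0)\in\partial\|\cdot\|_1(0)$. Hence $\mathcal T_1(x,v)\in\mathcal T_1(E(U))$, and so $\mathcal T^N(x,v)\in E(U)$. □

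#### Proof of Theorem 1.4.3

*Proof.* There is a two-counter machine for which halting from a given configuration is undecidable [Minsky, 1967]. Encode a configuration with counters $n_1,n_2$ by a vector containing a constant $1$, the indicator vector of the state, the numbers $2^{-n_1}$ and $2^{-n_2}$, and a coordinate $\omega=0$. Let $\mathsf e$ be the unit vector of the coordinate $\omega$.

A counter encoded by $a$ is tested for zero by $(2a-1)_+$. The product of a bit $b$ and a number $a\in[0,2]$ is $(a+2b-2)_+$. The constant coordinate makes all biases linear. There is therefore a composition $G$ of rational linear maps and coordinatewise positive parts that sends each nonhalting code to the next code, and each halting code to $2\mathsf e$. We pad all its layers to one width.

We claim that a positive rational multiple of $G$ is computed by finitely many projections onto rational polyhedral cones, with auxiliary coordinates that start and end at zero. The positive part is such a projection. If $0\prec S\preceq I$ is rational and symmetric, then $S^{-1}-I=Z^\top Z$ for a rational matrix $Z$, because nonnegative rationals are sums of rational squares. Projecting $(w,0)$ onto the graph of $Z$, and then onto the first factor, gives $(Sw,0)$. To apply a linear map $V$, take

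$$S=\begin{pmatrix}I/2&\theta V^\top\\ \theta V&I/2\end{pmatrix}$$

with a small rational $\theta>0$, followed by the projections $P_3,P_4,P_5$ of the previous proof. This computes $\theta V/4$. Positive homogeneity proves the claim. With a scalar $S$, two more projections apply any rational factor in $]0,1]$.

Choose a clock satisfying (1.5), with a sufficiently large period $n>\max(B,m)$. Let $P_1$ be the projection onto $\{\omega=0\}$. Let $P_2,\dots,P_{n-1}$ be cone projections that compute $G/\Theta$, and set

$$h_n(u)=\Theta^{-1}\big(\omega-(2\Theta)^{-1}\big)_+.$$

Then $P_n$ fixes the points with $\omega=0$ and sends $2\mathsf e/\Theta$ to $\mathsf e/\Theta$.

Apply Proposition 1.4.14, with $U$ consisting of all codes and $\mathsf e$. Each $g_k$ is a finite maximum of rational affine functions, and $g_k\ge g_k(0)=0$. One period of the clock executes one instruction. From a halting code it leads to $(x_0,v^\sharp)$, where $v^\sharp=\xi_0\otimes\mathsf e$, and the preceding point is the same for all halting codes.

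Let $\psi\le g_n$ be the tangent of $g_n$ at $v^\sharp$ whose gradient is the slope of this last step. On $\xi_n\otimes\mathbb R^D$, it is a positive multiple of $\omega-(2\Theta)^{-1}$. There is thus a rational $\eta\in\,]0,1]$ such that

$$\psi(\xi_n\otimes u)\le-2\eta\quad\text{whenever }\omega=0. \tag{1.9}$$

Apply Proposition 1.4.15 to the dilated clock, which still satisfies (1.5). Denote the tangents of the path by $\ell'_1,\dots,\ell'_{T+1}$, and put

$$\ell'_0=f_0+\langle M_nx_{n-1}-x'_0/\gamma_n,\ \cdot-x'_0\rangle.$$

As $\nu\to\infty$, both $\ell'_0-\ell_0$ and $\ell'_1-\ell_1$ tend to zero uniformly on balls of fixed radius. Define

$$f(x,v)=\max\big\{F_0(x,v),\ \ \ell'_0(x)+\psi(v)+\eta,\ \ \ell'_1(x)+g_1(v),\ \ \ell'_2(x),\dots,\ell'_{T+1}(x)\big\}.$$

For large $\nu$, the following terms attain the maximum.

(a) At a point $(x_k,v)$ of the form (1.7), other than $(x_0,v^\sharp)$, the term $F_0$ does. Indeed, $\ell'_j(x_k)\le f_k$ for $j\ge1$, and $g_k\ge0$. This handles $\ell'_2,\dots,\ell'_{T+1}$, and the third term when $k=1$. For $k\ne1$, the third term is handled by the margin in Proposition 1.4.14. The second term is handled by that margin when $k\ne n$, and by (1.9) when $k=n$.

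(b) At $(x'_0,v^\sharp)$, the second term does. It equals $f_0+g_n(v^\sharp)+\eta$. The other terms are at most $f_0+g_n(v^\sharp)$ at $(x_0,v^\sharp)$, as in (a). They are uniformly Lipschitz in $x$, and $\|x'_0-x_0\|\to0$.

(c) At $(x'_j,0)$ with $j\ge1$, the term containing $\ell'_j$ does. This follows from Proposition 1.4.15 (ii) and $g_k(0)=0$, together with (1.9) for the second term.

By (a), the run from a code follows the machine as long as it does not halt. If it never halts, the run is bounded and its first component follows the clock forever. Since the clock has $n>m$ distinct points, the subsequence of indices divisible by $m$ does not converge.

If the machine halts, (b) shows that the run passes through $(x'_0,v^\sharp)$. Because $P_1\mathsf e=0$, we have $(M_1\otimes I)v^\sharp\in\partial g_1(0)$. By (c), the run continues through $(x'_1,0),(x'_2,0),\dots$ and reaches the origin. The origin is the solution, since $f\ge\ell'_{T+1}=0=f(0,0)$.

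Deciding convergence would therefore decide halting, which proves (ii). Statement (i) follows from Proposition 1.4.15 (iv). □

## Bibliography

V. Bargmann. Note on Wigner's theorem on symmetry operations. *Journal of Mathematical Physics*, 5, 1964.

J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *arXiv:2412.05497*, 2024.

V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *Conference on Learning Theory*, 2019.

P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. *arXiv:1808.07526*, 2018.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30, 1980.

E. Goles, P. Montealegre, V. Salo, and I. Törmä. PSPACE-completeness of majority automata networks. *Theoretical Computer Science*, 609, 2016.

B. Goujaud, A. Dieuleveut, and A. Taylor. Counter-examples in first-order optimization: a constructive approach. *arXiv:2303.10503*, 2023.

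B. Grimmer. Provably faster gradient descent via long steps. *SIAM Journal on Optimization*, 34, 2024.

A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. *arXiv preprint*, 2022.

P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 40, 1989.

A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 1997.

M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[PFBS] *Periodic Forward-Backward Solver.* Chapter 1, unsigned manuscript.

H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

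A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
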